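# On Online Max Coloring: The Factors 4 and e Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online max coloring. Nodes with positive weights arrive one at a time and must be properly colored on arrival, and each color costs the largest weight of a node that receives it. Epstein and Levin showed that a $C$-competitive coloring algorithm for a hereditary graph class yields a deterministic $4C$-competitive algorithm and a randomized $eC$-competitive algorithm for max coloring. We prove that neither factor can be reduced, even for classes with $C=1$.

For intervals of arbitrary lengths we close three of the four gaps left by their work. If the intervals arrive sorted by left endpoint (the Time Model), the optimal competitive ratio is exactly $4$ for deterministic algorithms and exactly $e$ for randomized algorithms. The previous lower bounds were $1.618$ and $\frac43$. If they arrive in arbitrary order (the List Model), the optimal randomized ratio is exactly $3e$, and the deterministic ratio is at least $\frac{256}{27}\approx 9.48$. The previous lower bound was $4$ in both cases. For unit intervals in the List Model, we reduce the deterministic upper bound from $8$ to $7$, and we raise the deterministic and randomized lower bounds from $2$ and $\frac{11}{6}$ to $e$.

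## 1 Introduction

An instance of max coloring is a graph $G=(V,E)$ with weights $w:V\to(0,\infty)$. In a proper coloring of $G$, the *weight of a color* is the largest weight of a node having this color. The cost of the coloring, which is to be minimized, is the total weight of its colors. Pemmaraju, Raman and Varadarajan [11] studied the problem on interval graphs as a model of memory management. An interval is the lifetime of a request, its weight is the size of the request, and a color is a buffer.

In the online problem, every node must be colored irrevocably before the next one is revealed. For interval graphs, a node is given as a closed interval together with its weight, so the algorithm sees both endpoints. Following Epstein and Levin [6], we distinguish between the *List Model*, where the order of arrival is arbitrary, and the *Time Model*, where the left endpoints are non-decreasing. A family of intervals is *laminar* if any two of its members are nested or disjoint.

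We write $\mathcal A$ for an algorithm and for its cost, and $\mathrm{OPT}$ for the optimal offline cost. The competitive ratio of $\mathcal A$ is the infimum of the values $\mathcal R$ for which $\mathcal A\le\mathcal R\cdot\mathrm{OPT}$ holds on all inputs. For a randomized algorithm we use the expected cost, and the input does not depend on the random bits.

In the offline setting, a 2-approximation for interval graphs was given in [11], and Nonner [9] later found an approximation scheme. For perfect graphs, the ratio $4$ of Pemmaraju and Raman [10] was improved to $e$ in [6]. This paper deals only with the online problem.

Without weights, the optimal ratio for intervals in the List Model is $3$. This is due to Kierstead and Trotter [7] (see also [3]), and Leonardi and Vitaletti [8] extended the lower bound to randomized algorithms. For unit intervals, First-Fit is 2-competitive [3], and Curbelo [5] recently proved a deterministic asymptotic lower bound of $\frac85$. First-Fit uses an optimal number of colors in the Time Model. It is also optimal, in every order, on graphs with no induced path on four nodes [4], and hence on laminar families.

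The main online result of Epstein and Levin [6, Theorems 5 and 6] is the following reduction. *If a hereditary class has a deterministic $C$-competitive coloring algorithm, then max coloring of this class, in the same model, has a deterministic algorithm of ratio at most $4C$ and a randomized algorithm of ratio at most $eC$.* The reduction divides the weights into geometric classes and never shares a color between classes. Its guarantees are at least twice the lower bounds of [6], which left room for much better algorithms. We are not aware of any later improvement of these bounds.

**Our results:** We show that both constants of the reduction are best possible, and that three of the four bounds it gives for general intervals are exact. For unit intervals we give a deterministic algorithm that is better than the one obtained from the reduction. The table shows the range of the optimal competitive ratio. All upper bounds other than $7$ follow from [6].

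| Input | Algorithms | Bounds of [6] | New bounds |
|---|---|---|---|
| Time Model | deterministic | $[1.618,\ 4]$ | **exactly $4$** |
| Time Model | randomized | $[4/3,\ e]$ | **exactly $e$** |
| List Model | deterministic | $[4,\ 12]$ | $[256/27,\ 12]$ |
| List Model | randomized | $[4,\ 3e]$ | **exactly $3e$** |
| List Model, laminar | deterministic | at most $4$ | **exactly $4$** |
| List Model, laminar | randomized | at most $e$ | **exactly $e$** |
| List Model, unit intervals | deterministic | $[2,\ 8]$ | $[e,\ 7]$ |
| List Model, unit intervals | randomized | $[11/6,\ 2e]$ | $[e,\ 2e]$ |

Several ingredients come from earlier work. The numbers $4$ and $e$ are the optimal ratios of online bidding (see Chrobak, Kenyon, Noga and Young [2]), and our numerical estimates are variants of those used for bidding and for searching on several rays [1]. The gadget that forces three new colors is that of [7], in the form used in [6]. Defeating a randomized algorithm by repeated guessing also appears in [6, 8]. Our contribution lies in the constructions that make an arbitrary algorithm, which may share colors freely between weights, lose the bidding factor over a whole coloring.

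Section 2 contains the algorithms and Section 3 the lower bounds.

## 2 Algorithms

We first treat graphs that are disjoint unions of cliques. The randomized algorithm of [6] shifts the boundaries of the weight classes at random. Inside a clique, part of this advantage can be obtained deterministically, by alternating between two shifts.

Let $\alpha=\frac53$. A node is of *class* $i$ if its weight is in $[\alpha^i,\alpha^{i+1})$. For every integer $i$ we keep a separate list $F_i$ of colors. In each clique, the nodes of class $i$ are sent alternately to $F_{i-1}$ and to $F_i$, starting with $F_{i-1}$. A node receives the first color of its list that does not yet appear in its clique. Thus every color of $F_i$ has weight below $\alpha^{i+2}$.

Let $w_{\max}$ be the largest weight in the input, and let $m$ be its class. For $i\le m$, let $n_i\ge1$ be the largest number of nodes of weight at least $\alpha^i$ in one clique. Put $S=\sum_{i\le m}(n_i-1)\alpha^i$.

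**Lemma 1** $\mathrm{OPT}\ge w_{\max}+\frac25S$.

**Proof.** Let $N(x)$ be the number of colors of weight at least $x$ in an optimal solution. Then $\mathrm{OPT}=w_{\max}+\int_0^{w_{\max}}(N(x)-1)\,dx$, and the integrand is non-negative. For $i\le m$ it is at least $n_i-1$ on $(\alpha^{i-1},\alpha^i]$, a range of length $\frac25\alpha^i$. ■

**Lemma 2** *The algorithm uses at most $(n_i+1)/2$ colors of $F_i$ for $i<m$, at most $\lfloor n_m/2\rfloor$ colors of $F_m$, and no other colors.*

**Proof.** A clique with $x$ nodes of class $i$ and $y$ nodes of class $i+1$ uses the first $\lfloor x/2\rfloor+\lceil y/2\rceil$ colors of $F_i$. We have $x+y\le n_i$ for $i\le m$. Moreover, $y=0$ for $i\ge m$, and $x=0$ for $i>m$. ■

**Theorem 3** *The algorithm is $\frac72$-competitive on disjoint unions of cliques.*

**Proof.** The first color of $F_{m-1}$ costs at most $w_{\max}$. The first colors of all lower lists cost at most $\sum_{i\le m-2}\alpha^{i+2}=\frac52\alpha^m$. By Lemma 2, for $i<m$ the remaining colors of $F_i$ cost at most $\frac12(n_i-1)\alpha^{i+2}$.

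The colors of $F_m$ cost at most $\frac12(n_m-1)\alpha^{m+2}+w_{\max}-\alpha^m$. Indeed, for $n_m=1$ their cost is zero. For $n_m=2$ it is at most $w_{\max}$, and $\alpha^2>2$. For $n_m\ge3$ it is at most $\frac12n_m\alpha^{m+1}$, and $n_m\le\alpha(n_m-1)$. Summing and applying Lemma 1,
$$\mathcal A\le 2w_{\max}+\tfrac32\alpha^m+\tfrac{25}{18}S\le\tfrac72w_{\max}+\tfrac75S\le\tfrac72\,\mathrm{OPT}.\qquad\blacksquare$$

**Corollary 4** *There is a deterministic $7$-competitive algorithm for max coloring of unit intervals in the List Model.*

**Proof.** We use the standard grouping of the intervals $[x,x+1]$ by the integer $\lceil x\rceil$. Each group is a clique, and intervals from different groups of the same parity are disjoint. Apply Theorem 3 to the even groups and to the odd groups, with separate colors. Each of the two instances has optimal cost at most $\mathrm{OPT}$. ■

## 3 Lower bounds

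We consider the Time Model, then unit intervals in the List Model, and finally the general List Model. The first and last constructions share one idea. The cost of a competitive algorithm cannot keep growing while the optimal cost stays bounded. Eventually, the algorithm must therefore serve new intervals with colors that are already heavy enough. We then examine how it would answer a trial sequence, and present only the prefix of the trial that is most useful to us.

A *palette* $P$ is a finite multiset of positive numbers, and $\|P\|$ denotes their sum. An input *fits* $P$ if it can be properly colored by the elements of $P$ so that no interval is heavier than its element. Equal elements count as different colors. In this case $\mathrm{OPT}\le\|P\|$. Inputs that fit $P$ and lie in disjoint ranges of the line also fit $P$ together. We write $P+w$ for $P$ with one more element of value $w$.

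For $q>1$ and a positive integer $L$, let $\Omega=\{1,q,\dots,q^L\}$. Let $\pi$ be the distribution on $\Omega$ with $\Pr[w\ge u]=1/u$ for all $u\in\Omega$. Put
$$\mu=E_\pi[w]=1+\frac{L(q-1)}q,\qquad \gamma=\frac{e(L+1)\ln q}{q}.$$
As $L\to\infty$, we have $\mu\to\infty$ and $\gamma/\mu\to\frac{e\ln q}{q-1}$. The last value tends to $e$ as $q\to1$.

We often use the inequality $e^x\ge ex$. We also use Yao's principle [12]: if a distribution on finitely many inputs satisfies $E[\mathcal A]\ge\mathcal R\cdot E[\mathrm{OPT}]>0$ for every deterministic $\mathcal A$, then no randomized algorithm has a ratio below $\mathcal R$.

The first lemma shows that randomization does not help against a fixed palette.

**Lemma 5** *In either model, suppose that every deterministic algorithm pays at least $B$ on some input that fits $P$. Then every randomized algorithm has competitive ratio at least $B/\|P\|$.*

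**Proof.** We first show that finitely many inputs suffice. After renaming colors, a deterministic algorithm is a function that assigns to each input of length $i\ge1$ the color of its last interval, a number in $\{1,\dots,i\}$. By Tychonoff's theorem, all such functions form a compact product space. Those that produce proper colorings form a closed subset, since each constraint involves two coordinates.

For a fixed input, the set of algorithms that pay at least $B$ on it is determined by finitely many coordinates, so it is open. By assumption, these sets cover all algorithms as the input ranges over those that fit $P$. Hence there are inputs $\sigma_1,\dots,\sigma_f$ that fit $P$ such that every deterministic algorithm pays at least $B$ on one of them.

Fix $N$ disjoint ranges of the line, each long enough to hold any $\sigma_j$. Going from left to right, present in each range a translated copy of an independent, uniformly chosen $\sigma_j$. The resulting input is valid in the given model and fits $P$.

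Fix a deterministic algorithm, and condition on the first $i-1$ choices. Its behavior in the $i$-th range defines a deterministic online algorithm on the prefixes of $\sigma_1,\dots,\sigma_f$, which extends to all inputs by using new colors. So with conditional probability at least $1/f$, the coloring of this range alone costs at least $B$. The expected total cost is thus at least $(1-(1-1/f)^N)B$. Apply Yao's principle and let $N\to\infty$. ■

The second lemma is a standard estimate (compare [1, 2]), which we prove for completeness. For a positive integer $\kappa$ let $\rho_\kappa=(\kappa+1)^{\kappa+1}/\kappa^\kappa$. Thus $\rho_1=4$ and $\rho_3=\frac{256}{27}$.

**Lemma 6** *For $0<\rho<\rho_\kappa$ there is a positive integer $\ell=\ell(\kappa,\rho)$ such that no sequence $0=M_0<M_1<\dots<M_{\ell+\kappa}$ satisfies $M_{i+\kappa}\le\rho(M_i-M_{i-1})$ for all $1\le i\le\ell$.*

**Proof.** Put $x_i=M_{i-1}/M_i\in[0,1)$. The $i$-th inequality reads $1\le\rho(1-x_i)x_{i+1}\cdots x_{i+\kappa}$. Multiply these $\ell$ inequalities. Each $j$ with $\kappa<j\le\ell$ contributes the factor $(1-x_j)x_j^\kappa\le1/\rho_\kappa$, and every other index contributes at most $1$. Hence $1\le\rho^\ell\rho_\kappa^{\kappa-\ell}$, which fails for large $\ell$. ■

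We start with the Time Model.

**Theorem 7** *For intervals of arbitrary lengths in the Time Model, every deterministic algorithm has competitive ratio at least $4$, and every randomized algorithm has competitive ratio at least $e$.*

**Proof.** Fix a deterministic algorithm $\mathcal A$.

**Definition 8** *An input $\sigma$ that fits $P$ is saturated for $P$ if the cost of $\mathcal A$ cannot be increased by appending a block of intervals that lies entirely to the right of $\sigma$, fits $P$, and uses only weights that occur in $P$.*

The next claim says that after a saturated input, $\mathcal A$ has paid for a partition of the weights into classes, with a separate set of colors for each class.

**Claim 9** *Let $\sigma$ be saturated for a palette $P$ with elements $p_1\ge\dots\ge p_n$. There are indices $1=j_1<\dots<j_m<j_{m+1}=n+1$ with $p_{j_1}>\dots>p_{j_m}$, and pairwise disjoint sets $D_1,\dots,D_m$ of colors used by $\mathcal A$ on $\sigma$, such that $|D_i|=j_{i+1}-1$ and all colors of $D_i$ have weight at least $p_{j_i}$.*

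**Proof.** Let $W(c)$ be the weight of color $c$ after $\sigma$. We append a block in rounds $k=n,n-1,\dots,1$. One interval $I_k$ of round $k$ is called *kept*. Before round $k$ we have an open range $J_k$ that lies to the right of $\sigma$ and of all previous left endpoints. It is contained in $I_n,\dots,I_{k+1}$ and meets no other previous interval. Initially, $J_n$ is any open range to the right of $\sigma$.

Choose points $z_0<z_1<\dots<z_k$ in $J_k$. The *trial* of round $k$ is the sequence $[z_0,z_1],[z_0,z_2],\dots,[z_0,z_k]$, with all weights equal to $p_k$. The earlier rounds together with this trial fit $P$. To see this, give $p_j$ to $I_j$ for each $j>k$, give distinct elements among $p_1,\dots,p_{j-1}$ to the other intervals of round $j$, and give $p_1,\dots,p_k$ to the trial. This coloring is proper, since an interval meets only kept intervals from earlier rounds.

Let $S_k$ be the set of $k$ distinct colors that $\mathcal A$ would use on the trial. By saturation, they were all used on $\sigma$, and $W(c)\ge p_k$ for every $c\in S_k$. Let $h_k$ be a heaviest color of $S_k$, and suppose that it would be given to $[z_0,z_r]$. We present only the first $r$ intervals of the trial, and set $I_k=[z_0,z_r]$ and $J_{k-1}=(z_{r-1},z_r)$. The invariant is preserved. The interval $I_k$ receives the color $h_k$ and meets all intervals of later trials, so
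$$h_k\notin S_j\quad\text{for all }j<k.\tag{1}$$

Set $j_1=1$. Given $j_i$, let $j_{i+1}$ be the smallest $k>j_i$ with $W(h_k)<p_{j_i}$. If there is no such $k$, set $m=i$ and $j_{m+1}=n+1$. For $i<m$ we have $p_{j_{i+1}}\le W(h_{j_{i+1}})<p_{j_i}$. Define
$$D_i=S_{j_i}\cup\{h_k: j_i<k<j_{i+1}\}.$$
By (1), this set has $j_{i+1}-1$ colors. By the choice of $j_{i+1}$, all of them have weight at least $p_{j_i}$.

Finally, let $i<i'$. The colors of $S_{j_{i'}}$ have weight at most $W(h_{j_{i'}})<p_{j_{i'-1}}\le p_{j_i}$, so they are not in $D_i$. The colors $h_k$ with $k>j_{i'}$ are not in $D_i$ by (1). Hence $D_i\cap D_{i'}=\emptyset$. ■

*Deterministic algorithms.* Suppose that $\mathcal A\le\mathcal R\cdot\mathrm{OPT}$ on all inputs, where $\mathcal R<4$. Choose $\rho\in(\mathcal R,4)$, then $q>1$ and a positive integer $d$, such that
$$\mathcal R\,(q/\rho+q^{-d})<1.\tag{2}$$
Let $\ell=\ell(1,\rho)$ and $L=d(\ell+1)$. We use only weights from $\Omega$.

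We let the palette depend on the colors of the algorithm. For an input $\sigma$ and any integer $t$, let $a_t$ be the number of colors of weight at least $q^t$ after $\sigma$. Let $P(\sigma)$ be the palette with values in $\Omega$ in which, for $0\le t\le L$, the number of elements of value at least $q^t$ is
$$\omega_t=\lfloor a_{t-1}/\rho\rfloor+a_{t+d}+1.$$
These numbers are non-increasing in $t$, so the palette exists. They do not decrease when $\sigma$ is extended to an input $\sigma'$. Hence every input that fits $P(\sigma)$ also fits $P(\sigma')$.

We have $\|P(\sigma)\|=\omega_0+\sum_{t=1}^L\omega_t(q^t-q^{t-1})$. A color of weight $q^s$ is counted in $a_{t-1}$ only for $t\le s+1$, and in $a_{t+d}$ only for $t\le s-d$. Therefore
$$\|P(\sigma)\|\le(q/\rho+q^{-d})\,\mathcal A(\sigma)+q^L.\tag{3}$$

Consider all inputs $\sigma$ that fit their own palette $P(\sigma)$. The empty input is one of them. They satisfy $\mathcal A(\sigma)\le\mathcal R\|P(\sigma)\|$, so by (2) and (3) their costs are bounded. These costs are sums of elements of $\Omega$, so they take finitely many values. Choose such a $\sigma$ of maximum cost. An extension of $\sigma$ that fits $P(\sigma)$ also fits its own palette, and so $\sigma$ is saturated for $P(\sigma)$.

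Apply Claim 9, and write $p_{j_i}=q^{t_i}$. Then $L=t_1>\dots>t_m\ge0$. Put $t_{m+1}=-1$ and $M_i=|D_1|+\dots+|D_i|$, with $M_0=0$. By the claim, $M_i\le a_{t_i}$ for $1\le i\le m$. All elements of the palette that are larger than $q^{t_{i+1}}$ have index below $j_{i+1}$. Thus, for $1\le i\le m$,
$$M_i-M_{i-1}=|D_i|\ \ge\ \omega_{t_{i+1}+1}\ >\ \frac{a_{t_{i+1}}}\rho+a_{t_{i+1}+1+d}.\tag{4}$$

In particular $a_{t_i}>a_{t_{i+1}+1+d}$, which forces $t_i-t_{i+1}\le d$. Summing over $i$ gives $md\ge L+1$, and so $m>\ell+1$. On the other hand, for $i<m$ inequality (4) gives $M_{i+1}\le a_{t_{i+1}}<\rho(M_i-M_{i-1})$. This contradicts Lemma 6.

*Randomized algorithms.* Let $P$ consist of $p_1=1$ and $p_k=\frac1{k-1}$ for $2\le k\le n$. Then $\|P\|\le2+\ln n$. We show that every deterministic $\mathcal A$ pays at least $e\ln n$ on some input that fits $P$.

Consider the inputs that fit $P$ and use only weights from $P$. If their costs are unbounded, we are done. Otherwise one of them has maximum cost, and it is saturated. Apply Claim 9, and put $n_0=1$ and $n_i=j_{i+1}-1$ for $i\ge1$. Then $p_{j_i}=1/n_{i-1}$ and $n_m=n$, so
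$$\mathcal A\ge\sum_{i=1}^m\frac{n_i}{n_{i-1}}\ge e\sum_{i=1}^m\ln\frac{n_i}{n_{i-1}}=e\ln n.$$
By Lemma 5, every randomized algorithm has ratio at least $\frac{e\ln n}{2+\ln n}$, which tends to $e$. ■

In the List Model we may return to a clique after other intervals have arrived. This alone is enough to force the factor $e$.

**Theorem 10** *In the List Model, every deterministic or randomized algorithm has competitive ratio at least $e$, even if all intervals have unit length and any two of them are identical or disjoint.*

**Proof.** We use $n$ cliques, where clique $j$ consists of copies of $[2j,2j+1]$. In phase $t=0,1,\dots,L$, each clique $j$ receives $j$ intervals of weight $q^t/j$. The input stops after a random phase $s$, where $q^s$ is distributed according to $\pi$. Phase $t$ is thus reached with probability $q^{-t}$. We write $H_n=\sum_{i=1}^n1/i$.

Fix a deterministic algorithm and consider its run on all $L+1$ phases. For a color $c$, let $j(c)$ be the smallest index of a clique in which $c$ is used. If it is used there in phase $t$, then with probability at least $q^{-t}$ the algorithm pays at least $q^t/j(c)$ for it. For every $j\le n$, clique $j$ shows that at least $j(L+1)$ colors satisfy $j(c)\le j$. Sorting the colors by $j(c)$, we get
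$$E[\mathcal A]\ge\sum_c\frac1{j(c)}\ge(L+1)H_n.$$

Offline, give color $i$ to the $i$-th heaviest interval of every clique. In clique $j$ this interval, if it exists, has weight
$$\frac{q^{s+1-\lceil i/j\rceil}}j\le\frac{q^{s+1}}{j\,q^{i/j}}\le\frac{q^{s+1}}{e\,i\ln q}.$$
At most $n(L+1)$ colors are used, so $E[\mathrm{OPT}]\le q\mu H_{n(L+1)}/(e\ln q)$. By Yao's principle, the competitive ratio is at least
$$\frac\gamma\mu\cdot\frac{H_n}{H_{n(L+1)}}.$$
Let $n\to\infty$, then $L\to\infty$, and then $q\to1$. ■

We turn to general intervals. The next construction extends the palette by one element at a time, and each new element costs the algorithm a whole sequence of colors of different weights.

**Theorem 11** *For intervals of arbitrary lengths in the List Model, every deterministic algorithm has competitive ratio at least $\frac{256}{27}$, and every randomized algorithm has competitive ratio at least $3e$. On laminar families in the List Model, every deterministic algorithm has competitive ratio at least $4$.*

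**Proof.** Let $\kappa=3$ for general intervals and $\kappa=1$ for laminar families. In the latter case, all inputs below are required to be laminar. Fix a deterministic algorithm $\mathcal A$. All weights are taken from $\Omega$. All palettes have values in $\Omega$ and contain each of these values at least once.

**Definition 12** *An offer consists of a set $Y_u$ of $\kappa$ colors for every $u\in\Omega$, and a weight $W(c)\in\Omega$ for each color in these sets, such that $W(c)\ge u$ whenever $c\in Y_u$. The sets may overlap. The gain $g(w)$ of the offer at $w\in\Omega$ is the total weight of $\bigcup_{u\le w}Y_u$.*

**Claim 13** *(a) Every offer satisfies $E_\pi[g(w)]\ge\kappa\gamma$.*

*(b) Let $\rho\ge1$ and $\rho q<\rho_\kappa$. If $L$ is sufficiently large, then every offer has a value $w$ with $g(w)\ge\rho w$.*

**Proof.** For a color $c$ of the offer, let $a(c)$ be the smallest $u$ with $c\in Y_u$. Note that $a(c)\le W(c)$.

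(a) Let $\lambda(c)$ be the number of elements of $\Omega$ in $[a(c),W(c)]$. The color $c$ belongs to at most $\lambda(c)$ of the sets, so $\sum_c\lambda(c)\ge\kappa(L+1)$. It is counted in $g(w)$ with probability $1/a(c)$. Hence
$$E_\pi[g(w)]=\sum_c\frac{W(c)}{a(c)}=\frac1q\sum_cq^{\lambda(c)}\ge\frac{e\ln q}q\sum_c\lambda(c)\ge\kappa\gamma.$$

(b) Let $\ell=\ell(\kappa,\rho q)$, and assume that $q^L\ge(\rho q)^\ell$. Suppose that $g(w)<\rho w$ for all $w$. Let $b_1\le b_2\le\cdots$ be the weights of the colors of the offer, and put $M_i=b_1+\dots+b_i$.

If $b_i<q^L$, then $w=qb_i$ belongs to $\Omega$. The gain $g(w)$ counts the first $i$ colors, since they satisfy $a(c)\le b_i$. It also counts the $\kappa$ colors of $Y_w$, which are heavier. So there are at least $i+\kappa$ colors, and
$$M_{i+\kappa}\le g(qb_i)<\rho q\,b_i=\rho q\,(M_i-M_{i-1}).\tag{5}$$
In particular $b_{i+1}<\rho q\,b_i$. Since $b_1\le g(1)<\rho q$, induction shows that $b_i<(\rho q)^i\le q^L$ for all $i\le\ell$. Thus (5) holds for all $i\le\ell$, contradicting Lemma 6. ■

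**Definition 14** *A pair $(P,y)$ is attainable if for every positive integer $N$ there are an input $\sigma$, points $x_0<x_1<\dots<x_N$ and a set $X$ of colors with the following properties.*

- *No interval of $\sigma$ contains any of the points $x_i$. The ranges $(x_{i-1},x_i)$ are called cells.*
- *The input $\sigma$ fits $P+q^L$, and its intervals inside $(x_0,x_N)$ fit $P$.*
- *The algorithm uses every color of $X$ in every cell, and the total weight of $X$ after $\sigma$ is at least $y$.*

The empty input shows that $(\Omega,0)$ is attainable. If $(P,y)$ is attainable, then $\mathcal A$ pays at least $y$ on some input that fits $P+q^L$.

**Claim 15** *Let $(P,y)$ be attainable, and suppose that the cost of $\mathcal A$ is bounded on the inputs that fit $P+q^L$. Let $f:\Omega\to\mathbb R$ be such that every offer has a value $w$ with $g(w)\ge f(w)$. Then $(P+w,\,y+f(w))$ is attainable for some $w\in\Omega$.*

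**Proof.** Let $B$ be an integer bound on the cost. On inputs that fit $P+q^L$, the algorithm uses at most $B$ colors. Its cost is a sum of elements of $\Omega$, so there is an integer $K$, depending only on $B$ and $\Omega$, such that the cost increases fewer than $K$ times during any such input. Fix $N$ and put $r=\max\{K,N2^B\}$. Start with an input and a set $X$ as in Definition 14, having $6(L+1)r^{L+2}$ cells.

*Gadgets.* A gadget of weight $u$ occupies six consecutive cells, with boundaries $z_0<\dots<z_6$. All its intervals have weight $u$.

- If $\kappa=1$, present $[z_1,z_5]$. This preserves laminarity.
- If $\kappa=3$, first present $[z_1,z_2]$ and $[z_4,z_5]$. If they receive different colors, present $[z_2,z_4]$. Otherwise present $[z_2,z_3]$ and $[z_3,z_4]$.

In each case the gadget receives exactly $\kappa$ distinct colors. None of them is in $X$, since each of its intervals contains a cell. Gadgets that occupy disjoint sets of cells do not intersect.

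Any collection of such disjoint gadgets of weights at most $w$, together with the old intervals in the cells, fits $P+w$. Indeed, $P+w$ has at least two elements of value $w$. Each gadget induces a path, which we color alternately with these two elements. A cell meets at most one new interval, so a full copy of $P$ remains available for the old intervals in that cell. Taking $w=q^L$, we see that the whole input fits $P+q^L$ throughout the construction.

*Trials.* Divide the cells into $r^{L+2}$ groups of $6(L+1)$ consecutive cells, and process the groups from left to right. The trial of a group consists of $L+1$ disjoint gadgets in this group, with weights $1,q,\dots,q^L$ in this order. There are two cases.

1. The trial would increase the cost of $\mathcal A$. We present all of it, and give the group the label $\infty$.
2. The trial would not increase the cost. Let $Y_u$ be the set of colors that its gadget of weight $u$ would receive. These colors already have weight at least $u$, so the sets $Y_u$ and the current weights form an offer. Choose $w$ with $g(w)\ge f(w)$. We present only the gadgets of weight at most $w$, and give the group the label $w$.

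In the second case, $\mathcal A$ colors the presented prefix as it would in the full trial. So the new intervals of the group receive a set of colors that is disjoint from $X$ and has total weight at least $f(w)$.

*The new cells.* A sequence of length at least $r^k$ over $k$ ordered labels has a contiguous segment whose largest label occurs in it at least $r$ times. This follows by induction on $k$. If the largest label occurs fewer than $r$ times, then deleting its occurrences leaves at most $r$ segments, one of which has length at least $r^{k-1}$.

Apply this to the groups, which have $L+2$ possible labels. Let $w$ be the largest label of the resulting segment. Fewer than $K\le r$ groups have the label $\infty$, so $w\in\Omega$. There are at most $2^B$ sets of used colors. Hence the segment contains $N$ groups with label $w$ whose new intervals received the same set $Y$ of colors.

Cut the segment at boundaries between groups into $N$ new cells, each containing one of these $N$ groups. No interval contains an endpoint of a group. All gadgets in the segment have weight at most $w$, so the intervals in the segment fit $P+w$. Every new cell contains all colors of $X\cup Y$. Weights of colors never decrease, so this set has total weight at least $y+f(w)$.

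We have met the requirements of Definition 14 for the given $N$ and some $w\in\Omega$. Since $\Omega$ is finite, one value of $w$ works for infinitely many $N$. By merging cells, it works for all $N$. ■

*Deterministic algorithms.* We may assume that $\mathcal A$ has a finite competitive ratio, so its cost is bounded on the inputs that fit any fixed palette. Let $1\le\rho<\rho_\kappa$, and choose $q$ and $L$ as in Claim 13(b). Starting from $(\Omega,0)$, apply Claim 15 $n$ times with $f(w)=\rho w$. Let $T\ge n$ be the sum of the added elements. We obtain an input with
$$\mathcal A\ge\rho T\qquad\text{and}\qquad\mathrm{OPT}\le T+\|\Omega\|+q^L.$$
Letting $n\to\infty$ and then $\rho\to\rho_\kappa$ proves both deterministic bounds.

*Randomized algorithms.* Let $\kappa=3$. In order to use Lemma 5, we must fix the palette in advance. We therefore choose $f$ so as to keep the frequencies of the added elements close to $\pi$.

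Take $L$ so large that $\beta=3\gamma-1$ is positive. For a positive integer $n$, put $B=n\beta$. Let $Q$ contain $\lceil n\pi(u)+\sqrt B\rceil+3$ copies of each $u\in\Omega$. Suppose that $\mathcal A$ pays less than $B$ on every input that fits $Q$.

For $i=0,\dots,n$ we construct an attainable pair $(P_i,y_i)$ with $P_i+q^L\subseteq Q$. The palette $P_i$ is obtained from $\Omega$ by adding $i$ elements, of which $m_u$ have value $u$, and
$$y_i=i\beta+\Delta,\qquad\text{where }\ \Delta=\sum_{u\in\Omega}(m_u-i\pi(u))^2.$$
For $i=0$ we take $(\Omega,0)$.

Suppose that the pair has been constructed for some $i<n$. Our assumption on $\mathcal A$ gives $y_i<B$. Hence $\Delta<B$, and $m_u\le n\pi(u)+\sqrt B$ for all $u$. It follows that $P_i+w+q^L\subseteq Q$ for every $w\in\Omega$.

Let $\Delta(w)$ be the value of $\Delta$ at step $i+1$ if the next element is $w$. Adding $w$ changes the vector $(m_u-i\pi(u))_u$ by $\mathbf 1_w-\pi$, where $\mathbf 1_w$ is the unit vector of $w$. For $w$ drawn from $\pi$, this change has mean zero and expected squared length $1-\sum_u\pi(u)^2\le1$. Thus $E_\pi[\Delta(w)]\le\Delta+1$, and the function
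$$f(w)=\beta+\Delta(w)-\Delta$$
has mean at most $3\gamma$. By Claim 13(a), every offer has a value $w$ with $g(w)\ge f(w)$. Claim 15 now provides the pair for $i+1$.

At the end $y_n\ge B$, a contradiction. So every deterministic algorithm pays at least $B$ on some input that fits $Q$. For fixed $q$ and $L$ we have $\|Q\|=n\mu+O(\sqrt n)$. Lemma 5, with $n\to\infty$, shows that every randomized algorithm has ratio at least $(3\gamma-1)/\mu$. This tends to $3e$ as $L\to\infty$ and then $q\to1$. ■

The reduction of [6] applies with $C=1$ in the Time Model and to laminar families, and with $C=3$ in the List Model. The inputs of Theorem 10 are laminar. Together with Theorems 7, 10 and 11, this gives the following.

**Corollary 16** *For intervals of arbitrary lengths in the Time Model, and for laminar families in the List Model, the optimal competitive ratio of max coloring is $4$ for deterministic algorithms and $e$ for randomized algorithms. For arbitrary intervals in the List Model, the optimal randomized ratio is $3e$. In particular, neither of the factors $4$ and $e$ in the online reduction for hereditary classes can be replaced by a smaller constant.*

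## 4 Concluding remarks

We showed that the worst-case loss in passing from online coloring to online max coloring of a hereditary class is exactly $4$ for deterministic algorithms and exactly $e$ for randomized algorithms. The lower bounds allow unlimited computation. They hold when the algorithm sees the intervals, and hence also when it sees only the graph. The factor $e$ is necessary already for disjoint unions of cliques, whereas Theorem 3 shows that the factor $4$ is not necessary there.

We have not determined the deterministic ratio of the List Model, which lies between $\frac{256}{27}$ and $12$. Our argument falls short of $12$ because an offer may replace its three colors one at a time, at different weights. The exact ratios for unit intervals also remain open in both models. In particular, the proof of Theorem 7 uses intervals of different lengths, so it does not improve the bounds of [6] for unit intervals in the Time Model.

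## References

[1] R. A. Baeza-Yates, J. C. Culberson, and G. J. E. Rawlins. Searching in the plane. *Information and Computation*, 106(2):234–252, 1993.

[2] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4):455–478, 2008.

[3] M. Chrobak and M. Ślusarek. On some packing problem related to dynamic storage allocation. *RAIRO Informatique Théorique et Applications*, 22(4):487–499, 1988.

[4] V. Chvátal. Perfectly ordered graphs. *Annals of Discrete Mathematics*, 21:63–65, 1984.

[5] I. R. Curbelo. An improved asymptotic lower bound for online unit interval coloring. Preprint, arXiv:2612.41520.

[6] L. Epstein and A. Levin. On the max coloring problem. *Theoretical Computer Science*, 462:23–38, 2012. Preliminary version in WAOA 2007. Theorem numbers refer to the manuscript of May 22, 2010.

[7] H. A. Kierstead and W. T. Trotter. An extremal problem in recursive combinatorics. *Congressus Numerantium*, 33:143–153, 1981.

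[8] S. Leonardi and A. Vitaletti. Randomized lower bounds for online path coloring. In *Proc. RANDOM'98*, pages 232–247, 1998.

[9] T. Nonner. Clique clustering yields a PTAS for max-coloring interval graphs. *Algorithmica*, 80(10):2941–2956, 2018.

[10] S. V. Pemmaraju and R. Raman. Approximation algorithms for the max-coloring problem. In *Proc. ICALP'05*, pages 1064–1075, 2005.

[11] S. V. Pemmaraju, R. Raman, and K. R. Varadarajan. Buffer minimization using max-coloring. In *Proc. SODA'04*, pages 562–571, 2004.

[12] A. C. C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *Proc. FOCS'77*, pages 222–227, 1977.
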